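# Difference Map with One Random Phase Mask Has Unique Object-Domain Fixed Point for All Real Objects of Sparsity at Least Three

Claude

*Autonomous unpublished manuscript*

The Difference Map (DM) for phasing with one oversampled coded diffraction pattern is studied for all objects at once. A phase mask is shown to give a unique fixed point, in the object domain and up to sign, for every real object with at least three nonzero pixels if and only if it satisfies an explicit nonresonance condition. The condition holds almost surely for independent continuous phases, and it also suffices under positivity. The result holds in every dimension and for all DM parameters, and it comes with a global error bound. For convex sectors of positive opening and at least 19 pixels per row, no single phase mask works for all objects. For such sectors, a given object of rank at least two and independent uniform phases, upper and lower bounds on the failure probability are proved.

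## 1. Introduction

In phase retrieval an object is to be recovered from the magnitudes of its Fourier transform. Without a mask, the data cannot distinguish the object from its shifts and its twin image, and further ambiguities can occur when the \(z\)-transform factors [1]. Each ambiguity that satisfies the object constraints produces a false fixed point of iterative schemes such as Elser's Difference Map (DM) [2], which contains the Hybrid-Projection-Reflection and Douglas-Rachford algorithms [3].

Fannjiang showed that a random mask removes these ambiguities [4], and in [5] he stated a uniqueness theorem for the fixed point of DM. That theorem concerns a given rank-2 object with values in a convex sector and the parameters \(\alpha_1\ge0\), \(\alpha_2\ne0\). Its probability is one for nonnegative objects and exponentially close to one otherwise. Uniqueness must be understood after the fixed point is mapped back to the object domain (see Proposition 4). It was so formulated later, for DM with two patterns [6] and for Douglas-Rachford with one or two patterns [7]; see also the review [8].

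In all these results the object is chosen before the mask. The exceptional masks depend on the object, so the results do not certify a mask for all the objects that may be placed behind it. Chen and Fannjiang point to the possible loss of injectivity as a price of using only one or two masks [7, Section 1.2]. The recent PhaseLift guarantee with \(O(\log n)\) masks for \(n\) pixels is also for a fixed object [9]. Known guarantees for every signal use several designed patterns, for example three, or two if a prescribed end pixel is nonzero [10, Section 3.3], [11].

The present work reverses the order of the quantifiers. With probability one, a single random phase mask serves *all* real objects with at least three nonzero pixels, and in particular all nonnegative rank-2 objects. We characterize the masks that serve all such real objects, and the pairs of phase masks that serve all such complex objects (Theorem 1). No condition on the rank, the dimension or \(\alpha_1,\alpha_2\) is needed. For real objects, \(2n-1\) generic samples of the one pattern suffice (Corollary 1).

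For a convex sector of positive opening, the quantifiers cannot be reversed once a row has 19 pixels. There we sharpen the probability for a given object instead, which halves the required logarithmic sparsity (Theorem 2).

The proof of Theorem 1 builds on two known ideas. One is the reduction of injectivity to matrices of rank two [12]. The other is that the outermost nonzero diagonal of a matrix of rank \(r\) has at most \(r\) nonzero entries, as used by Cubitt, Montanaro and Winter [13] and by Forbes and Shpilka [14]. We make the latter quantitative by a maximal-term argument in the manner of Wiman and Valiron, and we use the fact that one pattern of a real object acts as two.

## 2. Mask-aided phase retrieval

Let \(\mathcal N=\{j\in\mathbb Z^d:0\le j_i\le N_i\}\), with \(d\ge1\) and all \(N_i\ge1\). Put
\[
n=|\mathcal N|,\qquad W=N_1+\dots+N_d ,
\]
and assume \(n\ge3\), so that \(W\ge2\). An object is an array \(f\in\mathbb C^{\mathcal N}\), extended by zero. Its sparsity \(S\) is the number of its nonzero pixels, and its rank is the dimension of the convex hull of its support. Rank at least two implies \(S\ge3\). We write \(1_j\) for the unit array at \(j\), \(\|\cdot\|\) for the Euclidean norm, and \(\operatorname{dist}(f,g)=\min_\theta\|g-e^{i\theta}f\|\).

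The standard oversampling grid \(\mathcal L\) consists of the \(M=\prod_i(2N_i+1)\) frequencies with \((2N_i+1)\omega_i\in\{-N_i,\dots,N_i\}\). The transform
\[
\Phi h(\omega)=M^{-1/2}\sum_j h(j)e^{-2\pi i j\cdot\omega},\qquad\omega\in\mathcal L,
\]
is an isometry. For \(l\in\mathcal N-\mathcal N\) the autocorrelation is
\[
\sum_k h(k+l)\overline{h(k)}=\sum_{\omega\in\mathcal L}|\Phi h(\omega)|^2e^{2\pi i l\cdot\omega}. \tag{1}
\]

A phase mask is an array \(\mu=e^{i\phi}\) with \(\phi\) real. The data are \(|Af|\), where \(A\) is one of the isometries
\[
Af=\Phi(\mu f)\quad\text{(one pattern)},\qquad
Af=\tfrac1{\sqrt2}\big(\Phi(\mu_1f),\Phi(\mu_2f)\big)\quad\text{(two patterns)}.
\]
The object constraint \(K\) is \(\mathbb R^{\mathcal N}\), \(\mathbb C^{\mathcal N}\), or the set \(K_{a,b}\) of objects whose nonzero values have phases in \([-a\pi,b\pi]\). Here \(a,b\ge0\) and \(a+b\le1\). Thus \(K_{0,0}\) is the positivity constraint.

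The earlier theory rests on the following result, which we need only in Section 4.

**Proposition 1** ([4], Theorems 1 and 2). *Let \(f\) have rank at least two, and let the \(\phi(j)\) be independent and uniform on \([-\pi,\pi]\). Almost surely, every object \(g\) with \(|\Phi(\mu g)|=|\Phi(\mu f)|\) satisfies, for some \(c\in\mathbb Z^d\) and \(\theta\in\mathbb R\),*
\[
(\mu g)(c+\cdot)=e^{i\theta}\mu f\qquad\text{or}\qquad(\mu g)(c-\cdot)=e^{i\theta}\,\overline{\mu f}. \tag{2}
\]

We replace randomness by a deterministic condition. For a phase mask \(\nu\) let
\[
\kappa(\nu)=\min\big|\nu(k+l)\overline{\nu(k)}-\nu(k'+l)\overline{\nu(k')}\big|, \tag{3}
\]
where the minimum is over \(l\ne0\) and \(k\ne k'\) with all four pixels in \(\mathcal N\). Call \(\nu\) *nonresonant* if \(\kappa(\nu)>0\). This means that no phase increment occurs twice at the same lag. Always \(\kappa(\nu)\le2\).

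**Proposition 2.** *If the \(\phi(j)\) are independent and have no atoms, then \(\mu^2\) is almost surely nonresonant, and so is \(\mu\bar\mu_1\) for any fixed phase mask \(\mu_1\). For independent uniform phases, \(\mathbb P\{\kappa(\mu^2)<t\}\le n^3t/2\).*

*Moreover, let \(p\ge n\) be prime and let \(\iota(j)=j_1+(N_1+1)j_2+(N_1+1)(N_2+1)j_3+\cdots\). Then \(\mu(j)=e^{2\pi i\iota(j)^2/p}\) satisfies \(\kappa(\mu^2)\ge4/p\).*

*Proof.* Each of the at most \(n^3\) terms in (3) equals \(|w-1|\), where
\[
w=\nu(k+l)\overline{\nu(k)}\,\overline{\nu(k'+l)}\nu(k').
\]
The variable \(\nu(k+l)\) occurs in \(w\) to the power one or two. Conditioning on the other pixels shows that \(w\ne1\) almost surely. For uniform phases \(w\) is uniform, so \(\mathbb P\{|w-1|<t\}\le t/2\).

For the explicit mask and \(\nu=\mu^2\), we have \(w=e^{2\pi iq/p}\) with \(q=4\iota(l)(\iota(k)-\iota(k'))\). The linear map \(\iota\) sends \(\mathcal N\) bijectively onto \(\{0,\dots,n-1\}\), and \(p\) is odd. Hence \(p\nmid q\) and \(|w-1|\ge2\sin(\pi/p)\ge4/p\). ∎

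The basic estimate is the following.

**Proposition 3.** *Consider either one pattern, real \(f,g\) and \(\kappa=\kappa(\mu^2)\), or two patterns, complex \(f,g\) and \(\kappa=\kappa(\mu_2\bar\mu_1)\). Suppose that \(\kappa>0\) and that three pixels of \(f\) have modulus at least \(\eta\|f\|>0\). Then*
\[
\operatorname{dist}(f,g)\le\Gamma\,\big\||Af|-|Ag|\big\|,\qquad \Gamma=\eta^{-2W}(8n/\kappa)^{6W^2}. \tag{4}
\]

We need two lemmas. The first shows that two patterns detect the off-diagonal part of a matrix of rank two.

**Lemma 1.** *Let \(\kappa=\kappa(\nu)>0\). Let \(Z\) be a matrix indexed by \(\mathcal N\times\mathcal N\), of rank at most two and with entries of modulus at most one. Suppose that some off-diagonal entry has modulus at least \(\delta>0\). Put*
\[
C(l)=\sum_kZ(k+l,k),\qquad C'(l)=\sum_k\nu(k+l)\overline{\nu(k)}\,Z(k+l,k).
\]
*Then for some \(l\ne0\),*
\[
|C(l)|+|C'(l)|\ge\frac\kappa2\,\delta^W\Big(\frac{\kappa}{8n}\Big)^{5W^2}.
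\]

*Proof.* We first rescale \(Z\) so that one diagonal dominates all the others. Set \(\varepsilon=\kappa/(8n)\), \(\lambda=\log(1/\varepsilon)\) and \(t=\log(1/\delta)\). Define
\[
m_l=\max_k|Z(k+l,k)|,\qquad \tau(\xi)=\max_{l:\,m_l>0}(\log m_l+l\cdot\xi),\quad\xi\in\mathbb R^d .
\]
Choose \(l^0\ne0\) with \(m_{l^0}\ge\delta\), and signs \(\sigma_i\) with \(\sigma_il^0_i\ge0\). On the cube
\[
Q=\{\xi:\ t<\sigma_i\xi_i<t+5W\lambda\ \text{ for all }i\}
\]
we have \(l^0\cdot\xi>t\), and hence \(\tau>0\).

On a line parallel to the \(i\)-th unit vector \(e_i\), the function \(\tau\) is convex and piecewise linear, with slopes in \(\{-N_i,\dots,N_i\}\). It has at most \(2N_i\) breakpoints, so the points within distance \(\lambda\) of a breakpoint have total length at most \(4N_i\lambda\). By Fubini's theorem, such points, for all \(i\) together, fill at most \(4/5\) of \(Q\). Therefore we can fix \(\xi\in Q\) such that \(\tau\) is affine on each of the segments \(\xi+[-\lambda,\lambda]e_i\).

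Let \(l\) attain the maximum in \(\tau(\xi)\). Since \(\tau(\xi)>0\) and \(m_0\le1\), we have \(l\ne0\). Also
\[
m_l>e^{-l\cdot\xi}\ge e^{-W(t+5W\lambda)}=\delta^W\varepsilon^{5W^2}. \tag{5}
\]
The affine function indexed by \(l\) lies below \(\tau\) and meets it at the midpoint of each segment. It therefore equals \(\tau\) on all the segments. Given \(l'\ne l\), choose \(i\) and a sign with \(\pm(l'_i-l_i)\ge1\). Comparing the two affine functions at \(\xi\pm\lambda e_i\) gives
\[
m_{l'}e^{l'\cdot\xi}\le\varepsilon e^{\tau(\xi)}.
\]

Now let \(\tilde Z(j,k)=e^{(j-k)\cdot\xi-\tau(\xi)}Z(j,k)\). This matrix is obtained by scaling rows and columns, so its rank is at most two. Its entries with \(j-k\ne l\) have modulus at most \(\varepsilon\), and \(\tilde Z(k+l,k)=Z(k+l,k)/m_l\). Suppose that three entries \(\tilde Z(k+l,k)\) exceeded \(2\varepsilon\) in modulus. Their rows and columns would form a strictly diagonally dominant, hence invertible, \(3\times3\) submatrix. So at most two do.

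If the \(l\)-th diagonal has only one position, then \(|C(l)|=m_l\ge\kappa m_l/2\). Otherwise let \(k_1\ne k_2\) index its largest and second largest entries, and write \(c_k=\nu(k+l)\overline{\nu(k)}\). Then
\[
|C(l)|+|C'(l)|\ge\Big|\sum_k(c_k-c_{k_2})Z(k+l,k)\Big|\ge(\kappa-4n\varepsilon)m_l=\frac\kappa2m_l .
\]
In both cases (5) completes the proof. ∎

The second lemma recovers the main diagonal. This is where three pixels are needed.

**Lemma 2.** *Let \(\|f\|=1\) and \(\|g\|\le2\), and let three pixels of \(f\) have modulus at least \(\eta>0\). Let \(Z=ff^*-gg^*\). Denote by \(Z_{\max}\) and \(Z_{\rm off}\) the largest moduli of its entries and of its off-diagonal entries. Then*
\[
Z_{\rm off}\ge\eta^2Z_{\max}/7,\qquad \operatorname{dist}(f,g)\le\sqrt2\,nZ_{\max}.
\]

*Proof.* Put \(F=ff^*\) and \(G=gg^*\). Given \(j\), choose two of the three pixels, \(k\) and \(k'\), different from \(j\). Subtracting the identities \(F_{jj}F_{kk'}=F_{kj}F_{jk'}\) and \(G_{jj}G_{kk'}=G_{kj}G_{jk'}\) gives
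\[
Z_{jj}F_{kk'}=Z_{kj}F_{jk'}+G_{kj}Z_{jk'}-G_{jj}Z_{kk'} .
\]
Hence \(\eta^2|Z_{jj}|\le(\tfrac12+2+4)Z_{\rm off}\), which proves the first claim. For the second, the Frobenius norm of \(Z\) gives
\[
n^2Z_{\max}^2\ge\|f\|^4+\|g\|^4-2|\langle f,g\rangle|^2
\ge\tfrac12\big[(\|f\|^2+\|g\|^2)^2-4|\langle f,g\rangle|^2\big]\ge\tfrac12\operatorname{dist}(f,g)^2 .\qquad∎
\]

*Proof of Proposition 3.* Consider two patterns first. Normalize \(\|f\|=1\) and put \(E=\||Af|-|Ag|\|\). If \(\|g\|>2\), then \(E\ge\|g\|-1\ge\operatorname{dist}(f,g)/3\), and (4) follows.

Otherwise form the matrix \(Z\) of Lemma 2 from \(\mu_1f\) and \(\mu_1g\). We may assume \(Z\ne0\). With \(\nu=\mu_2\bar\mu_1\), the sums \(C\) and \(C'\) are the differences of the autocorrelations under \(\mu_1\) and \(\mu_2\). By (1) and the Cauchy-Schwarz inequality,
\[
|C(l)|+|C'(l)|\le2\sum\big||Af|^2-|Ag|^2\big|\le6E .
\]
Apply Lemma 1 to \(Z/Z_{\max}\) with \(\delta=\eta^2/7\). With \(B=8n/\kappa\ge12\), Lemma 2 gives
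\[
\operatorname{dist}(f,g)\le\frac{12\sqrt2\,n}{\kappa}\,7^W\eta^{-2W}B^{5W^2}E\le\eta^{-2W}B^{2+W+5W^2}E .
\]
Since \(2+W\le W^2\), this proves (4).

For a real array \(h\) we have \(|\Phi(\bar\mu h)(\omega)|=|\Phi(\mu h)(-\omega)|\), and \(\mathcal L=-\mathcal L\). Thus for real \(f,g\) the misfit \(E\) of the one mask \(\mu\) equals that of the pair \((\mu_1,\mu_2)=(\bar\mu,\mu)\). For this pair \(\nu=\mu^2\), so the one-pattern case follows. ∎

## 3. Difference map

Let \(Y\ge0\) be the measured magnitudes. Unless stated otherwise, \(Y=|Af|\) with \(f\in K\). Let \(P_o\) be the projection onto the closed convex cone \(AK\). Let \(P_my=Yy/|y|\) entrywise, with any fixed unit phases where \(y\) vanishes. For real parameters \(\beta\ne0,\alpha_1,\alpha_2\), the Difference Map is \(\mathcal D=I+\beta\Delta\), where
\[
\Delta=P_o\big((1+\alpha_2)P_m-\alpha_2I\big)-P_m\big((1+\alpha_1)I-\alpha_1P_o\big).
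\]
For one pattern this is the map of [5] written in Fourier coordinates, because the masked transform on the zero-padded grid is unitary.

The *output* \(\hat g(y)\) of a point \(y\) is the object in \(K\) defined by
\[
A\hat g(y)=P_o\big((1+\alpha_2)P_my-\alpha_2y\big). \tag{6}
\]
The vector \(A\hat g(y)-\Delta y\) has modulus \(Y\), so
\[
\big\||A\hat g(y)|-Y\big\|\le\|\Delta y\|. \tag{7}
\]
Conversely, if \(g\in K\) and \(|Ag|=Y\), then \(Ag\) is fixed by both projections and has output \(g\). We recover Elser's observation [2] that
\[
\{\hat g(y):\mathcal Dy=y\}=\{g\in K:|Ag|=Y\}. \tag{8}
\]

As in [6, 7], we say that the fixed point is *unique in the object domain* if every fixed point has an output of the form \(e^{i\theta}f\). The passage to the output cannot be omitted. The next statement makes explicit a degeneracy noted in [2, 7].

**Proposition 4.** *Consider one pattern with \(d\ge2\), and suppose that \(Af\) has no zero entry. For all parameters, \(\mathcal D\) has a continuum of fixed points outside the range of \(A\), all with output \(f\).*

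*Proof.* Since \(M\ge(3/2)^2n>2n\), there is a nonzero real array \(s\) on \(\mathcal L\) such that the entrywise product \(w=s\,Af\) satisfies \(A^*w=0\). Then \(w\ne0\). For real \(t\) we have \(P_o(Af+tw)=Af\), and also \(P_m(Af+tw)=Af\) if \(|t|\) is small. Hence, for small \(|t|\),
\[
\Delta(Af+tw)=P_o(Af-\alpha_2tw)-P_m\big(Af+(1+\alpha_1)tw\big)=Af-Af=0.\qquad∎
\]

The hypothesis holds almost surely for a given \(f\ne0\) and independent uniform phases. So the equality \(f_*=e^{i\theta}f\) in [5, Theorem 1] must be read as a statement about the output. The proof there applies a magnitude retrieval theorem to an array that need not vanish on the padding.

We can now state the main theorem.

**Theorem 1.** *Let \(d\ge1\), and let \(\beta\ne0,\alpha_1,\alpha_2\) be arbitrary.*

*(i) With one pattern and \(K=\mathbb R^{\mathcal N}\), the fixed point is unique in the object domain for every \(f\in K\) with \(S\ge3\) if and only if \(\mu^2\) is nonresonant. In that case the same holds for \(K=K_{0,0}\), where every fixed point has output exactly \(f\).*

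*(ii) With two patterns and \(K=\mathbb C^{\mathcal N}\), the fixed point is unique in the object domain for every \(f\) with \(S\ge3\) if and only if \(\mu_2\bar\mu_1\) is nonresonant. In that case the same holds for every \(K_{a,b}\).*

*(iii) In the nonresonant cases of (i) and (ii), let three pixels of \(f\in K\) have modulus at least \(\eta\|f\|>0\). Then for all data \(Y\ge0\) and all points \(y\), with \(\Gamma\) as in (4),*
\[
\operatorname{dist}(f,\hat g(y))\le\Gamma\Big(|\beta|^{-1}\|\mathcal Dy-y\|+\big\|Y-|Af|\big\|\Big).
\]

**Remark 1.** By Proposition 2, a mask with independent continuous phases satisfies (i) on a single event of probability one that does not depend on the object. An explicit mask with fewer than \(2n\) phase levels also works, since there is a prime in \([n,2n)\).

**Remark 2.** The condition \(S\ge3\) is sharp. Under every phase mask, \(1_j\) and \(1_k\) have the same data, and so do \(1_j+2\cdot1_k\) and \(2\cdot1_j+1_k\).

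*Proof.* Part (iii) follows from (4), (7) and the triangle inequality. At a fixed point with exact data its right side vanishes. This proves sufficiency in (i) and (ii). Under positivity the phase factor must equal one.

For necessity, suppose that a term of (3) vanishes at \((k,k',l)\). Then there is a constant \(s\) with \(|s|=1\) such that
\[
\mu(k+l)\overline{\mu(k)}=s\,\mu(k'+l)\overline{\mu(k')}.
\]
In case (i), \(s=\pm1\). In case (ii), the same \(s\) serves for \(\mu=\mu_1\) and \(\mu=\mu_2\). Put
\[
h_1=1_k+1_{k+l},\qquad h_2=1_{k'}+s\,1_{k'+l}.
\]
Under each mask, \(\mu h_2\) is a unimodular multiple of a shift of \(\mu h_1\). Hence \(|Ah_1|=|Ah_2|\). The objects \(f=2h_1+h_2\) and \(g=h_1+2h_2\) lie in \(K\), and
\[
|Af|^2-|Ag|^2=3\big(|Ah_1|^2-|Ah_2|^2\big)=0 .
\]
The two-point supports of \(h_1\) and \(h_2\) differ, and no cancellation occurs in \(f\). So \(f\) has \(S\ge3\), and \(g\) is not a multiple of \(f\). By (8), uniqueness fails. ∎

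**Remark 3.** For \(K=\mathbb R^{\mathcal N}\), the exponent of \(1/\eta\) in (iii) must grow linearly with the side length. To see this, let \(R=\lfloor N_1/2\rfloor\ge3\), and label \(2R+1\) consecutive pixels along the first axis by \(-R,\dots,R\). Take
\[
f_t=1_1+t\,1_2+t^2\,1_3,\qquad g_t(k)=t^{|k|}x_k,\quad x_k\in\mathbb R .
\]
At lag \(l\ge0\), both masked autocorrelations are polynomials divisible by \(t^l\). Equate the quotients for \(0\le l\le R\). This gives \(2R+1\) real equations for \(x\).

At \(t=0\) the first equation is \(x_0^2=1\). Equation \(l\ge1\) expresses
\[
x_0\big(x_l\,\mu(l)\overline{\mu(0)}+x_{-l}\,\mu(0)\overline{\mu(-l)}\big)
\]
in terms of the \(x_k\) with \(|k|<l\). The two coefficients are linearly independent over \(\mathbb R\), because \(\mu^2\) is nonresonant. So the system has a solution with an invertible block triangular Jacobian, and the implicit function theorem gives bounded solutions for small \(t>0\).

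Only lags beyond \(R\) remain unmatched, and \(|Af_t|\) is bounded away from zero. Hence \(\||Af_t|-|Ag_t|\|=O(t^{R+1})\), while \(\operatorname{dist}(f_t,g_t)\to\sqrt2\) and \(\eta\sim t^2\). Taking \(y=Ag_t\) and \(Y=|y|\) shows that the exponent is at least \((R+1)/2>N_1/4\).

The full grid \(\mathcal L\) is not needed for uniqueness. For other sampling frequencies \(A\) is no longer an isometry, and an output means any object in \(K\) satisfying (6). Identity (8) remains valid.

**Corollary 1.** *Let \(\mu^2\) be nonresonant, and let \(K=\mathbb R^{\mathcal N}\) or \(K_{0,0}\). For almost every choice of \(2n-1\) frequencies in \([0,1)^d\) in place of \(\mathcal L\), the fixed point is unique in the object domain for all \(f\in K\) with \(S\ge3\).*

*Proof.* We count dimensions as in [15, 16]. Identify frequencies with points of the torus \(\mathbb T^d\subset\mathbb C^d\), and put \(m=2n-1\). For real unit arrays \(u,v\), let
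\[
q_{u,v}=\operatorname{Re}\big(\Phi(\mu u)\overline{\Phi(\mu v)}\big),
\]
regarded as a function on \(\mathbb T^d\). Consider the semialgebraic set of tuples \((u,v,z^1,\dots,z^m)\) such that \(q_{u,v}\not\equiv0\) and \(q_{u,v}\) vanishes at \(z^1,\dots,z^m\).

A nonzero trigonometric polynomial has a zero set of dimension at most \(d-1\). So this set has dimension at most \(2n-2+m(d-1)=md-1\), and its projection to \((\mathbb T^d)^m\) is null. Choose the frequencies outside that projection.

Suppose that a real \(g\ne\pm f\) has the same samples as \(f\). Let \(u,v\) be the normalizations of \(f+g\) and \(f-g\). Then \(q_{u,v}\) vanishes at all the samples, and hence identically. Thus \(f\) and \(g\) have the same data on \(\mathcal L\), contrary to Theorem 1(i). ∎

**Remark 4.** For \(K=\mathbb R^{\mathcal N}\) the count is optimal up to \(O(\log n)\). Every nonzero vector in the kernel of a real \(2\times n\) Vandermonde matrix with distinct nodes has \(S\ge3\). This kernel has dimension \(q=n-2\), and injectivity up to sign on \(\mathbb R^q\) requires \(2q-O(\log q)\) quadratic measurements [17].

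## 4. Sectors of positive opening

Theorem 1(i) covers the sector of opening zero. We now treat the other convex sectors. Put
\[
\rho=\frac{a+b}2\in\big(0,\tfrac12\big],\qquad\gamma(s)=s\rho^{s-1}.
\]

**Theorem 2.** *Consider one pattern, \(K=K_{a,b}\) with \(0<a+b\le1\), and arbitrary \(\beta\ne0,\alpha_1,\alpha_2\).*

*(i) Let \(N_1\ge18\). For every phase mask, uniqueness in the object domain fails for some \(f\in K\) with \(S\ge n\big(1-9/(N_1+1)\big)\). If \(d\ge2\), this \(f\) can be taken of rank at least two.*

*(ii) Let \(f\in K\) be a given object of rank at least two with support \(\Sigma\), and let the mask phases be independent and uniform. The probability \(P_f\) that uniqueness in the object domain fails satisfies*
\[
P_f\le29\,\gamma(\lceil S/2\rceil)+2n\,\gamma(S). \tag{9}
\]
*If \(f\) has constant phase and \(\Sigma\) is centrally symmetric, then \(P_f\ge\gamma(\lceil S/2\rceil)\). If \(\mathcal N\) contains \(T\) translates of \(\Sigma\), disjoint from each other and from \(\Sigma\), then \(P_f\ge1-(1-\gamma(S))^T\).*

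**Remark 5.** Fix \(d\), \(\rho\) and \(\epsilon>0\), let \(n\to\infty\), and put \(S_0=\log n/\log(1/\rho)\). The bound \(n\rho^{\lfloor S/2\rfloor}\) of [4, Theorem 4(i)], on which [5, 7] rely, is informative only for \(S>2S_0\). The bound (9) tends to zero for \(S\ge(1+\epsilon)S_0\).

This threshold is sharp. If \(\Sigma\) has width at most \(N_i/2\) in each direction, then \(\mathcal N\) contains at least \(n/2^d\) of its translates, and each meets at most \(S^2\) of them. So we may take \(T\ge n/(2^dS^2)-1\), and \(P_f\to1\) for \(S\le(1-\epsilon)S_0\).

**Remark 6.** The earlier bound also needs a correction, because the global phase of a false solution may depend on the mask. For a constant object with \(n\) even and \(\rho<1/2\), part (ii) gives \(P_f\ge n\rho^{n/2}/(2\rho)>n\rho^{n/2}\).

*Proof of (i).* A row is a line of \(L=N_1+1\) pixels parallel to the first axis. For \(|\zeta|=1\), call a row *bad* if its \(L\) numbers \(w_j=\mu(j)\zeta^{j_1}\) lie in a closed half-plane bounded by a line through zero.

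In a bad row there is a \(\theta\) with \(x_j=\operatorname{Re}(e^{i\theta}w_j)\in[0,1]\) for all \(j\). Summing \(x_j\ge x_j^2=\frac12+\frac12\operatorname{Re}(e^{2i\theta}w_j^2)\) gives
\[
\Big|\sum_jw_j\Big|+\frac12\Big|\sum_jw_j^2\Big|\ge\frac L2 .
\]
For uniform \(\zeta\), each of the two sums has mean square \(L\), so the left side has mean square at most \(9L/4\). By Markov's inequality a row is bad with probability at most \(9/L\). Fix \(\zeta\) for which the fraction of bad rows is at most \(9/L<1/2\). If \(d\ge2\), at least two rows are then good.

In a good row the \(w_j\) generate \(\mathbb C\) as a convex cone. Writing \(-\sum w_j\) as a nonnegative combination of them gives weights \(u(j)\ge1\) with \(\sum u(j)w_j=0\). Set \(u=0\) on the bad rows. Then
\[
U(z)=\sum_j\mu(j)u(j)z^j=(z_1-\zeta)H(z)
\]
for a polynomial \(H\ne0\). Define \(v\) by \(V(z)=\sum_j\mu(j)v(j)z^j=(z_1+\zeta)H(z)\). It is an object supported on the good rows.

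On the torus \((z_1-\zeta)\overline{(z_1+\zeta)}\) is purely imaginary, so \(|U+tV|=|U-tV|\) for real \(t\). Let \(\psi=(b-a)\pi/2\) be the bisector of the sector. For small \(t>0\), the objects
\[
f=e^{i\psi}(u+tv),\qquad g=e^{i\psi}(u-tv)
\]
lie in \(K\), are nonzero throughout the good rows, and have the same data. They are not proportional, since \(U\) and \(V\) are linearly independent. Now apply (8). ∎

*Proof of (ii).* The probability that \(s\) independent uniform angles fit in some arc of length \(2\pi\rho\le\pi\) is \(\gamma(s)\) [18]. Indeed, each angle starts such an arc with probability \(\rho^{s-1}\), and these \(s\) events are almost surely disjoint. Also \(\gamma(s)\) is nonincreasing in the integer \(s\ge1\).

By (8) and Proposition 1, failure almost surely requires that a shift with \(c\ne0\), or a twin, in (2) lie in \(K\) for some \(\theta\).

*Shifts.* There are fewer than \(n\) vectors \(c\ne0\) with \(c+\Sigma\subset\mathcal N\). For each of them the phases of \(g\) are
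\[
\theta+\angle f(j)+\phi(j)-\phi(c+j),\qquad j\in\Sigma .
\]
List the \(j\) in increasing order of \(j\cdot c\). Each expression then contains a variable \(\phi(c+j)\) absent from the earlier ones. So, apart from \(\theta\), the \(S\) angles are independent and uniform, and some \(\theta\) puts \(g\) in \(K\) with probability exactly \(\gamma(S)\).

Such a \(g\) is a false solution, since its support differs from \(\Sigma\). For \(T\) translates as in the statement, these events are independent given the phases on \(\Sigma\), each with conditional probability \(\gamma(S)\). This proves the second lower bound.

*Twins.* There are at most \(n\) vectors \(c\) with \(c-\Sigma\subset\mathcal N\). For each of them the phases of \(g\) are
\[
\theta-\angle f(j)-\phi(j)-\phi(c-j),\qquad j\in\Sigma .
\]
Put \(\Sigma_c=\Sigma\cap(c-\Sigma)\). Keeping one \(j\in\Sigma\) from each set \(\{j,c-j\}\) leaves \(r_c=S-\lfloor|\Sigma_c|/2\rfloor\) independent uniform angles. So this twin is admissible with probability at most \(\gamma(r_c)\). The twins with \(\Sigma_c\) empty, together with the shifts, contribute at most \(2n\gamma(S)\).

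Suppose that \(\Sigma_c\) is not empty. In lexicographic order, let \(u\) points of \(\Sigma\) precede \(\min\Sigma_c\), and let \(v\) points follow \(\max\Sigma_c\). The pair \((u,v)\) determines \(c=\min\Sigma_c+\max\Sigma_c\). Since \(|\Sigma_c|\le S-u-v\),
\[
r_c\ge r+q,\qquad r=\lceil S/2\rceil\ge2,\quad q=\lfloor(u+v)/2\rfloor .
\]
Each \(q\) arises from at most \(4q+3\) pairs. These twins therefore contribute at most
\[
\sum_{q\ge0}(4q+3)\gamma(r+q)\le\gamma(r)\sum_{q\ge0}(4q+3)\Big(1+\frac q2\Big)2^{-q}=29\,\gamma(r).
\]
This proves (9).

Finally, let \(f\) have constant phase and let \(\Sigma=c-\Sigma\). The discarded angles then repeat the \(r\) retained ones, so this twin is admissible with probability exactly \(\gamma(r)\). Since \(r\ge2\), its phase is almost surely not constant, and it is a false solution. ∎

## 5. Conclusions

One phase mask with nonresonant square makes the fixed point of the Difference Map unique in the object domain for every real object with at least three nonzero pixels. Almost every mask qualifies, and a given mask can be certified by the finite test (3). With one pattern and at least 19 pixels per row, the guarantee extends to no convex sector of positive opening. A second pattern with a nonresonant relative mask restores it for complex objects.

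Nonresonance of \(\mu^2\) is proved necessary for signed real objects, but only sufficient for nonnegative ones. The constant \(\Gamma\) is very large, and we do not claim that its dependence on \(n\) and \(\kappa\) is optimal. Theorem 1(iii) shows that, with exact data, the outputs approach the true object, up to a global phase, whenever the step lengths tend to zero. It does not show that the step lengths do so.
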